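# Learning from Label Proportions with Arbitrary Label Sets: More Classes Make It Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), a learner receives $n$ bags of $k$ i.i.d. instances and sees only the class frequencies in each bag. We give a rule that hands the labels of each bag back to its instances, so that ordinary Empirical Risk Minimization (ERM) on the result improves on the guarantee of Busa-Fekete et al. (2023) and on its successors. For every label set, bounded loss and hypothesis class, the uniform deviation is bounded by the worst-case Rademacher complexity of $n$ labeled examples, times at most $\log^* k$. This factor disappears when the complexity decays polynomially. For zero-one and margin losses with many classes, the rule does much better than $n$ labeled examples. With $C$ balanced classes and graph dimension $d$, and under a mild condition on $n$, the minimax excess risk is of order $\sqrt{(d/n)(1/k+\log C/C)}$, capped at one. Aggregation therefore inflates the number of examples needed by a factor of order $1+k\log C/C$.

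## 1 Introduction

A supervised learner knows which label belongs to which instance. In LLP this link is withheld: instances come in bags, and each bag is annotated only with the frequency of each class. Such data arise in election analysis and in privacy-preserving reports of advertising conversions. The learner is still judged by its loss on individual instances.

Busa-Fekete et al. (2023) introduced a debiased empirical risk for i.i.d. bags. Their main result (Theorem 4.2 there) concerns binary labels and a loss bounded by $B$. With probability $1-\delta$, the debiased risk of every hypothesis is within

$$O\left(\sqrt{k\log(kn)}\,\Big(\mathfrak R_{kn}(\mathcal H_\ell^{(0)})+\mathfrak R_{kn}(\mathcal H_\ell^{(1)})\Big)+B\sqrt{\frac{k\log(2/\delta)}{n}}\right)\tag{1}$$

of its population risk. Here $\mathfrak R$ is the Rademacher complexity and $\mathcal H_\ell^{(y)}=\{x\mapsto\ell(h(x),y):h\in\mathcal H\}$.

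Later work brought the rate for finite classes and VC classes down to that of $n$ labeled examples. To our knowledge, two gaps remain. For richer classes, the available Rademacher bounds still grow polynomially in $k$. And no available bound improves with the number of classes, although a histogram over many classes says much more than a single proportion. We address both gaps with one procedure.

**Main contributions.**

1. For any label set $\mathcal Y$, we replace (1) by $\log^*(\min\{k,|\mathcal Y|\})\,\overline{\mathfrak R}_n+B\sqrt{\log(2/\delta)/n}$, where $\overline{\mathfrak R}_n$ is the worst-case Rademacher complexity of the loss class (Theorem 4.2).
2. For binary labels, the same procedure also satisfies (1) with the factor $\sqrt{\log(kn)}$ removed from the first term and the factor $\sqrt k$ removed from the second (Proposition 4.4).
3. For zero-one and margin losses, if no class has probability above $v$, we obtain the worst-case supervised bound for $n\min\{k,1/v\}$ examples, up to logarithms (Theorem 5.1).
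4. For the zero-one loss with balanced classes, we determine the minimax rate up to universal constants (Theorems 5.2 and 5.3).

The procedure needs neither the class probabilities nor $\delta$. Our results are statistical: we do not claim that it runs in polynomial time.

**Related work.** Li et al. (2024) proved optimistic rates for binary VC classes, with polynomial dependence on $k$. Busa-Fekete et al. (2025) obtained nearly optimal bounds for finite classes under the square loss. Applebaum et al. (2025) constructed loss estimates whose variance does not grow with $k$. These give agnostic rates of order $\sqrt{\log|\mathcal H|/n}$ for general losses, and in the multi-class case their bounds are often free of the number of classes.

The closest work is Chen et al. (2026), whose model of hidden correspondences contains LLP. They analyze bilinear estimators with a uniform Hanson–Wright inequality. For $C$ classes and Natarajan dimension $d_{\rm Nat}$, their rate at constant confidence is $\sqrt{d_{\rm Nat}\log(nkC)/n}$. For losses affine in the label, they use a weighted Rademacher complexity, and the resulting bound is at least of order $\sqrt k$ times the empirical Rademacher complexity of the $kn$ instances. Bi et al. (2026) study parametric density estimation from shuffled batches.

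We borrow several ideas. Our basic statistic is a version of the trace estimator of Hutchinson (1989), and treating large singular values separately is familiar from Meyer et al. (2021). Combining sub-Gaussian estimators along a generic chain is due to Bartl and Mendelson (2025). We adapt to $\delta$ in the manner of Devroye et al. (2016). Balanced and independent signs are compared in Tolstikhin et al. (2015). Multiscale covers like those in Lemma A.2 appear in Rudelson and Vershynin (2006) and Alon et al. (2026). The second-moment computation in our lower bound comes from work on broken samples (Bai and Hsing, 2005; Jiao et al., 2025) and is also used by Chen et al. (2026).

## 2 Setup and Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|\ge2$ may be infinite. A bag consists of $k\ge2$ i.i.d. examples. The learner sees its instances and its label proportions or, equivalently, the multiset of its labels. There are $n$ independent bags and $N=nk$ examples. We take $n$ even, discarding one bag if necessary.

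For a hypothesis class $\mathcal H$ and a loss $\ell$ with values in $[0,B]$, put

$$g_h(x,y)=\ell(h(x),y),\qquad \mathcal H_\ell=\{g_h:h\in\mathcal H\},\qquad \mathcal L(h)=\mathbb E_{\mathcal D}\,g_h .$$

Let $\widehat{\mathcal L}(h)$ be the average loss on the $N$ correctly labeled examples, which the learner cannot compute.

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. We ignore questions of measurability. For a finite subset $T$ of a Euclidean space and a standard Gaussian vector $\xi$, the Gaussian width and the radius of $T$ are

$$w(T)=\mathbb E\max_{a\in T}\langle a,\xi\rangle,\qquad \rho(T)=\max_{a\in T}\|a\|.$$

Matrices carry the Frobenius inner product. Proofs not given in the text are in the appendix.

## 3 Surrogate Labels

Busa-Fekete et al. (2023) start from surrogate labels drawn at random and then correct the loss. We choose the surrogate labels so that no correction is needed.

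### 3.1 Two bags as a trace estimator

Merge the bags in pairs to form $n/2$ *blocks* of size $2k$. In each block, shuffle the instances uniformly at random, and independently shuffle the labels. This gives lists $x_1,\dots,x_N$ and $y'_1,\dots,y'_N$. Let $s_i\in\{\pm1\}$ record which of the two bags $x_i$ came from, and let $s'_j$ do the same for $y'_j$.

From now on, a *matrix* is an $N\times N$ matrix supported on the diagonal blocks. It has $M=2kN$ free entries. Let $\mathcal P$ be the set of permutation matrices of this form. A function $f$ on $\mathcal X\times\mathcal Y$ defines the matrix $A_f$ with entries $f(x_i,y'_j)$, for $i,j$ in the same block. We write $A_h$ for $A_{g_h}$. The learner knows all these matrices.

For the analysis we may assume that the labels were in their true order before shuffling, since this does not change the law of the shuffled list. Let $y_i$ be the true label of $x_i$. Let $\Pi\in\mathcal P$ have $\Pi_{ij}=1$ when $x_i$ and $y'_j$ come from the same example. Then

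$$\langle A_h,\Pi\rangle=N\widehat{\mathcal L}(h),\qquad s'=\Pi^\top s .$$

The pairs $(x_i,y_i)$ are i.i.d. and independent of both shuffles, and $\Pi$ is independent of the first shuffle. Let $\mathcal F$ be the $\sigma$-field generated by these pairs and $\Pi$. Given $\mathcal F$, the matrices $A_h$ are fixed, while $s$ is uniform among the sign vectors that sum to zero on every block.

For $p\ge2$, obtain $A^{(p)}$ from a matrix $A$ by zeroing, in each block, all singular values larger than $\|A\|_F/\sqrt p$. Define

$$\theta_p(A)=\Big(1-\frac1{2k}\Big)s^\top A^{(p)}s'+\frac1{2k}\mathbf 1^\top A^{(p)}\mathbf 1 .$$

**Lemma 3.1.** *There is a universal constant $c_0$ such that, for every $\mathcal F$-measurable matrix $A$ and every $p\ge2$,*

$$\mathbb P\Big(|\theta_p(A)-\langle A,\Pi\rangle|>c_0\sqrt p\,\|A\|_F\ \Big|\ \mathcal F\Big)\le e^{-p}.$$

The bound is sub-Gaussian even when $p$ is far larger than the number of bags. Our main theorems rely on this.

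### 3.2 Choosing the labels

For a matrix $A$, let $\|A\|_{\mathcal P}=\max_{P,P'\in\mathcal P}\langle A,P-P'\rangle$. This seminorm bounds the error caused by using a wrong permutation.

**Definition 3.2.** For an integer $u\ge1$, let

$$\Gamma_u=\frac1N\inf_T\Big\{w(T)+\sqrt u\,\rho(T)+\sup_{h\in\mathcal H}\min_{A\in T}\|A_h-A\|_{\mathcal P}\Big\},$$

where $T$ ranges over nonempty finite sets of matrices.

By the majorizing measure theorem (Talagrand, 2021), every finite subset $T$ of a Euclidean space has successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ such that

$$|\mathcal A_j|\le2^{2^j},\qquad \max_{a\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal A_j(a)\lesssim w(T),\tag{2}$$

where $\mathcal A_j(a)$ is the cell containing $a$.

For each $u$, choose a set $T_u$ that attains $\Gamma_u$ within a factor 2, partitions of $T_u$ as in (2), and a point in every cell. These choices use only the matrices $A_h$, so they are $\mathcal F$-measurable. Let $\pi_j(A)$ be the point chosen in $\mathcal A_j(A)$, and let $j_0=\lceil\log_2u\rceil$. Each $A\in T_u$ is the finite sum of its *links*

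$$F_{j_0}=\pi_{j_0}(A),\qquad F_j=\pi_j(A)-\pi_{j-1}(A)\quad(j>j_0).$$

There are at most $2^{2^j}$ links of level $j$, and the links of each $A$ satisfy

$$\sum_{j\ge j_0}2^{j/2}\|F_j\|_F\lesssim N\Gamma_u .\tag{3}$$

Say that $P\in\mathcal P$ *passes test $u$* if, for every $j\ge j_0$ and every link $F$ of level $j$,

$$|\langle F,P\rangle-\theta_p(F)|\le c_0\sqrt p\,\|F\|_F,\qquad\text{where }p=2^{j+2}.$$

**Definition 3.3.** Let $u(P)$ be the least $u$ such that $P$ passes all tests $u'\ge u$, with $u(P)=\infty$ if there is none. Let $\widehat\Pi$ minimize $u(P)$ among the $P\in\mathcal P$ with $P^\top s=s'$. The *surrogate label* of $x_i$ is $\tilde y_i=y'_j$, where $\widehat\Pi_{ij}=1$. The *surrogate risk* is

$$\widetilde{\mathcal L}(h)=\frac1N\sum_{i=1}^N\ell(h(x_i),\tilde y_i).$$

The constraint $P^\top s=s'$ keeps every label in its own bag, so the surrogate labels reproduce all observed proportions.

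**Theorem 3.4.** *For every integer $u\ge1$, with probability at least $1-e^{-u}$ given $\mathcal F$,*

$$\sup_{h\in\mathcal H}|\widetilde{\mathcal L}(h)-\widehat{\mathcal L}(h)|\lesssim\Gamma_u .$$

*The expectation of the left-hand side is $\lesssim\mathbb E\,\Gamma_1$.*

*Proof.* By Lemma 3.1, $\Pi$ fails test $u$ with probability at most $\sum_{j\ge j_0}2^{2^j}e^{-2^{j+2}}\le2e^{-3u}$. Summing over $u'\ge u$ shows that $u(\Pi)\le u$ with probability at least $1-e^{-u}$.

On this event, both $\Pi$ and $\widehat\Pi$ pass test $u$. By (3), $|\langle A,\widehat\Pi-\Pi\rangle|\lesssim N\Gamma_u$ for all $A\in T_u$. Every $A_h$ is within $2N\Gamma_u$ of $T_u$ in the seminorm $\|\cdot\|_{\mathcal P}$, which gives the first claim. The second follows by integrating the tail, since $\Gamma_u\le\sqrt u\,\Gamma_1$. ∎

## 4 ERM with Label Proportions

We now bound the uniform deviation $\Delta=\sup_{h\in\mathcal H}|\widetilde{\mathcal L}(h)-\mathcal L(h)|$.

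**Definition 4.1.** The empirical Rademacher complexity of a class $\mathcal G$ on $z_1,\dots,z_m$ is $\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent uniform signs. Its mean over an i.i.d. sample is $\mathfrak R_m(\mathcal G)$. For $\mathcal G=\mathcal H_\ell$, its supremum over all $z_1,\dots,z_m\in\mathcal X\times\mathcal Y$ is $\overline{\mathfrak R}_m$.

Combine Theorem 3.4 with the usual bound for $\widehat{\mathcal L}$ (Mohri et al., 2018, Theorem 3.3). With probability at least $1-\delta$,

$$\Delta\lesssim\Gamma_u+\mathfrak R_N(\mathcal H_\ell)+B\sqrt{u/N},\qquad u=\lceil\log(2/\delta)\rceil.\tag{4}$$

Let $t_0=1$ and $t_{i+1}=2^{t_i}$. The number of indices with $t_i<\kappa$ is the iterated logarithm $\log^*\kappa$, which is at most 5 for $\kappa\le2^{65536}$.

**Theorem 4.2.** *Let $\kappa=\min\{k,|\mathcal Y|\}$. For every $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

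$$\Delta\lesssim\sum_{i:\,t_i<\kappa}\overline{\mathfrak R}_{nt_i}+B\sqrt{\frac{\log(2/\delta)}n}.$$

*The sum is at most $\log^*(\kappa)\,\overline{\mathfrak R}_n$. If $\overline{\mathfrak R}_m\le am^{-\beta}$ for some $\beta>0$ and all $m\ge n$, the sum is at most $c_\beta\,an^{-\beta}$, where $c_\beta$ depends only on $\beta$.*

**Corollary 4.3.** *Any minimizer $\hat h$ of $\widetilde{\mathcal L}$ satisfies $\mathcal L(\hat h)\le\inf_h\mathcal L(h)+2\Delta$. Every bound on $\Delta$ in this paper is therefore also an excess risk bound.*

Theorem 4.2 uses a worst-case complexity, whereas (1) depends on the distribution. The next result shows that the same surrogate labels are never worse than (1), up to a universal constant.

**Proposition 4.4.** *If $\mathcal Y=\{0,1\}$, then with probability at least $1-\delta$,*

$$\Delta\lesssim\sqrt k\,\Big(\mathfrak R_{kn}(\mathcal H_\ell^{(0)})+\mathfrak R_{kn}(\mathcal H_\ell^{(1)})\Big)+B\sqrt{\frac{\log(2/\delta)}n}.$$

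**Comparison to earlier bounds.** Suppose the complexities decay as $m^{-\beta}$ with $\beta<1/2$, as they do for Lipschitz predictors in dimension $1/\beta$. Then (1) and the bound of Chen et al. (2026) are at least of order $k^{1/2-\beta}n^{-\beta}$, and become vacuous as the bags grow. Theorem 4.2 gives $n^{-\beta}$ for every bag size and every label set.

## 5 Gains in the Multi-Class Case

Let $v\in(0,1]$ be an upper bound on the probability of each class. Call a loss *single-reward* if, for every prediction $\hat y$, we have $\ell(\hat y,y)=B$ for all labels $y$ except at most one. The zero-one loss is single-reward. So is the multi-class ramp (margin) loss, which is maximal unless $y$ has the strictly highest score.

For such losses, each $A_h$ is constant outside a fraction of roughly $v+1/k$ of its entries. This makes $\Gamma_u$ smaller.

**Theorem 5.1.** *Let $\ell$ be single-reward and let $m=\lfloor n\min\{k,1/v\}\rfloor$. With probability at least $1-\delta$,*

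$$\Delta\lesssim\log^{5/2}\Big(\frac{enk}\delta\Big)\Big(\overline{\mathfrak R}_m+\frac B{\sqrt m}\Big).$$

For the zero-one loss we can also determine the logarithms. The *graph dimension* of $\mathcal H$ is the VC dimension of its zero-one loss class.

**Theorem 5.2.** *Let $\ell$ be the zero-one loss, and let $\mathcal H$ have graph dimension at most $d$, where $d\ge1$. If $n\ge(1+d/k)\log^3(enk)$, then*

$$\mathbb E\,\Delta\lesssim\sqrt{\frac dn\Big(\frac1k+v\log\frac ev\Big)}.$$

**Theorem 5.3.** *For all $d\ge1$ and $C\ge2$ there is a class with $C$ labels and graph dimension $d$ with the following property. For all $n,k$ and every learner, possibly improper or randomized, there is a distribution with $C$ equally likely classes under which*

$$\mathbb E\,\mathcal L(\hat h)-\min_{h\in\mathcal H}\mathcal L(h)\gtrsim\min\left\{1,\sqrt{\frac dn\Big(\frac1k+\frac{\log C}C\Big)}\right\}.$$

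**Comparison to supervised learning.** For $v=1/C$, the last two theorems match up to universal constants. The supervised rate with $m$ examples is $\sqrt{d/m}$, so in this minimax sense a bag is worth $\min\{k,C/\log C\}$ labeled examples. Once $C\gtrsim k\log k$, label proportions give the same rate as full supervision. The condition on $n$ allows far fewer bags than $d$.

Since $d\lesssim d_{\rm Nat}\log C$ (Ben-David et al., 1995), Theorem 5.2 lowers the number of bags required by the bound of Chen et al. (2026), on balanced classes, by a factor of order at least $\min\{k,C/\log C\}$. The case $C=2$ of Theorem 5.3 shows that the term $\overline{\mathfrak R}_n$ in Theorem 4.2 cannot be improved in general.

## 6 Conclusions

Viewing a pair of bags as a trace estimator leads to surrogate labels that support ordinary ERM for any label set. The bag size then has almost no effect on the guarantee per bag, and with many classes a bag is worth many labeled examples. We leave open whether the factor $\log^*\kappa$ is ever necessary, and whether comparable labels can be computed efficiently.

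## A Proofs

Besides (2), symmetrization and contraction, we use the following known results.

**(T1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For independent uniform signs $\sigma$ and $p\ge2$,
$$\|\sigma^\top W\sigma-\operatorname{tr}W\|_{L_p}\lesssim\sqrt p\,\|W\|_F+p\|W\|_{\rm op}.$$

**(T2) Gaussian width** (see Talagrand, 2021). The width is subadditive under sums of sets, and an $L$-Lipschitz map multiplies it by at most $L$. Also, $w(T)\le\rho(T)\sqrt{2\log|T|}$. If each $a\in T$ is written as $\sum_{j\ge0}a_j$, with $a_j$ in a set of log-cardinality $\lesssim2^j$, then $w(T)\lesssim\max_a\sum_j2^{j/2}\|a_j\|$.

**(T3) Bernoulli theorem** (Bednorz and Latała, 2014). Let $T\subset\mathbb R^m$ be bounded, and let $b=\mathbb E\sup_{a\in T}\langle a,\sigma\rangle$. Then $T\subset T_1+T_2$, where $T_1$ has Gaussian width $\lesssim b$ and $\sup_{e\in T_2}\|e\|_1\lesssim b$.

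**(T4) Sup-norm packing** (Rudelson and Vershynin, 2006, inequality (1.4)). A class $\gamma$-shatters a set $Z$ if there is a function $\phi$ such that, for every $Z'\subset Z$, some member of the class is $\ge\phi+\gamma$ on $Z'$ and $\le\phi$ on $Z\setminus Z'$. There is a universal $c_1\in(0,1/4]$ with the following property. Suppose $K\ge2$ functions from an $M'$-point set to $[-1,1]$ are pairwise at sup-distance at least $1/4$, and let $D$ be the largest size of a set that they $c_1$-shatter. Then $\log K\lesssim D\log^2(eM'/D)$.

For $x\ge1$ and $\eta\in(0,1]$ we have $\log^2(ex)\le2\log^2(e/\eta)+2\eta x$. Hence, for a universal $c_2\ge1$ and all $\eta\in(0,1]$,
$$\log K\le c_2\big(D\log^2(e/\eta)+\eta M'\big).\tag{5}$$

**(T5) Width of VC classes** (Haussler, 1995, with Dudley's entropy integral). A subset of $\{0,1\}^M$ of VC dimension at most $d$, whose elements have at most $U$ ones, has Gaussian width $\lesssim\sqrt{dU\log(eM/U)}$.

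### A.1 Proof of Lemma 3.1

Condition on $\mathcal F$. Fewer than $p$ singular values are removed, so by Cauchy–Schwarz their sum is at most $\sqrt p\,\|A\|_F$. Since $\|\Pi\|_{\rm op}=1$, this gives $|\langle A-A^{(p)},\Pi\rangle|\le\sqrt p\,\|A\|_F$.

Put $W=A^{(p)}\Pi^\top$, so that $\operatorname{tr}W=\langle A^{(p)},\Pi\rangle$. For distinct $i,j$ in one block, $\mathbb E s_is_j=-1/(2k-1)$. It follows that

$$\theta_p(A)-\operatorname{tr}W=\Big(1-\frac1{2k}\Big)Z,\qquad Z=s^\top Ws-\mathbb E\,s^\top Ws .$$

We couple $s$ with independent signs $\sigma$. In each block, let $S$ be the sum of the $\sigma_i$, and flip a uniformly random set of $|S|/2$ coordinates of the majority sign. The result has the law of $s$.

The coupling is invariant under permutations of a block and under reversing all signs in a block. So for $i\ne j$ in one block, $\mathbb E[\sigma_i\sigma_j\mid s]$ depends only on $s_is_j$. As it has mean zero, it equals $a(s_is_j-\mathbb E s_is_j)$ for a number $a$ depending only on $k$. Within a block, $\sum_i\sigma_is_i=2k-|S|$. Therefore

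$$a\operatorname{Var}(s_1s_2)=\mathbb E\,\sigma_1\sigma_2s_1s_2=\frac{\mathbb E(2k-|S|)^2-2k}{2k(2k-1)}=\frac{2k-2\,\mathbb E|S|}{2k-1}\ge\frac16 .$$

The last step uses $\mathbb E|S|=3/2$ for $k=2$ and $\mathbb E|S|\le\sqrt{2k}$ for $k\ge3$. Thus $a\ge1/6$, and

$$aZ=\mathbb E[\sigma^\top W\sigma-\operatorname{tr}W\mid s].$$

We have $\|W\|_F\le\|A\|_F$ and $\|W\|_{\rm op}\le\|A\|_F/\sqrt p$. Jensen's inequality and (T1) give $\|Z\|_{L_p}\lesssim\sqrt p\,\|A\|_F$. Markov's inequality for $|Z|^p$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

Write $r_m=\overline{\mathfrak R}_m$. For a finitely supported probability measure $Q$ on $\mathcal X\times\mathcal Y$, write $Qf$ for the mean of $f$, $\|f\|_{Q,p}$ for its $L_p(Q)$ norm, and $w_Q$ for Gaussian width in $L_2(Q)$. The proof uses three lemmas.

**Lemma A.1.** *For $j\le m$, we have $r_m\le r_j\le2\sqrt{m/j}\,r_m$. If $\gamma>2r_m$, every set $\gamma$-shattered by $\mathcal H_\ell$ has at most $16mr_m^2/\gamma^2$ points.*

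*Proof.* An average of $m$ terms is the mean of its averages over $j$-element subsets, so $r_m\le r_j$.

Next, take any $j$ points and repeat each one $l=\lfloor m/j\rfloor\ge m/(2j)$ times. Pad the list to length $m$. By Jensen's inequality, padding does not decrease the unnormalized Rademacher average. A sum of $l$ signs is symmetric and has mean absolute value at least $\sqrt{l/2}$, by Khintchine's inequality. Jensen's inequality then gives $mr_m\ge\sqrt{l/2}\,jr_j\ge\sqrt{mj}\,r_j/2$.

Finally, if $j$ points are $\gamma$-shattered, then $r_j\ge\gamma/2$. Since $\gamma>2r_m$, no $m$ points are $\gamma$-shattered. So $j<m$ and $\gamma/2\le2\sqrt{m/j}\,r_m$. ∎

If some $r_m$ vanishes, then $r_1=0$, so $\mathcal H_\ell$ is a single function and the next two lemmas are trivial. We assume otherwise.

**Lemma A.2.** *There is a universal $c_3$ such that, for all $Q$, $m\ge1$ and $\tau\in(0,1]$, the class $\mathcal H_\ell$ has a partition into at most $\exp(c_3m\log^2(e/\tau))$ cells in which any two functions $g,g'$ of the same cell satisfy*

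$$\|g-g'\|_{Q,3}\le c_3r_m,\qquad\big\|(|g-g'|-c_3r_m)_+\big\|_{Q,2}\le\tau r_m .$$

*Proof.* For $l\ge0$ let $\gamma_l=2^{l+1}r_m/c_1$ and $\tau_l=16^{-l}\tau_0$, where $\tau_0\in(0,1]$ is chosen below. By downward induction on $l$ we build nested partitions, in which each cell of level $l$ has a center $f$ with

$$Q(|g-f|>\gamma_l)\le\tau_l\quad\text{for all $g$ in the cell.}$$

When $\gamma_l\ge B$, use a single cell with center $0$.

Consider a cell of level $l+1$ with center $f$. Let $\psi(g)$ be $(g-f)/\gamma_{l+1}$ clipped to $[-1,1]$. A set that is $c_1$-shattered by the functions $\psi(g)$ is $c_1\gamma_{l+1}$-shattered by $\mathcal H_\ell$. By Lemma A.1, it has at most $4^{-l}m$ points.

Suppose $K\ge2$ functions $g_1,\dots,g_K$ of the cell satisfy

$$Q\big(|\psi(g_a)-\psi(g_b)|>1/2\big)>\tau_l/2\qquad\text{for all }a\ne b.$$

Draw $M'=\lceil4\log K/\tau_l\rceil\le6\log K/\tau_l$ points from $Q$. By a union bound, with positive probability every pair $\psi(g_a),\psi(g_b)$ differs by more than $1/2$ at one of these points. Inequality (5) with $\eta=\tau_l/(12c_2)$ gives

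$$\log K\lesssim4^{-l}m\log^2(e/\tau_l).$$

Take a maximal such family, possibly a single function, as the new centers. Assign each $g$ of the cell to a center $g_a$ with $Q(|\psi(g)-\psi(g_a)|>1/2)\le\tau_l/2$. Then

$$Q(|g-g_a|>\gamma_l)\le\tau_l/2+2\tau_{l+1}\le\tau_l ,$$

which completes the induction.

The logarithm of the number of cells of level $0$ is $\lesssim\sum_l4^{-l}m\log^2(e/\tau_l)\lesssim m\log^2(e/\tau_0)$. Two functions in such a cell share a cell at every level, so $Q(|g-g'|>2\gamma_l)\le2\tau_l$ for all $l$. For $p\in\{2,3\}$, this gives

$$Q\big[|g-g'|^p\,\mathbf 1\{|g-g'|>2\gamma_0\}\big]\le\sum_{l\ge0}(4\gamma_l)^p\,2\tau_l\lesssim\tau_0r_m^p .$$

Take $\tau_0$ to be a small universal multiple of $\tau^2$. ∎

**Lemma A.3.** *If $\mathcal G\subset\mathcal H_\ell$ and $\log|\mathcal G|\lesssim n$, then $w_Q(\mathcal G)\lesssim\sqrt n\,r_n+B$ for every $Q$.*

*Proof.* Put $r=r_n$. Draw $n$ points from $Q$, and let $Q_n$ be their empirical measure. By (T3), the vector of values of $g\in\mathcal G$ on these points equals $a(g)+e(g)$, where $\|e(g)\|_1\lesssim nr$ and the vectors $a(g)$ have width $\lesssim nr$. By (2), there are partitions $\mathcal A_j$ of $\mathcal G$, with at most $2^{2^j}$ cells, such that

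$$\sum_j2^{j/2}D_j(g)\lesssim\sqrt n\,r\quad\text{for all }g,\qquad\text{where }D_j(g)=n^{-1/2}\operatorname{diam}a(\mathcal A_j(g)).$$

For $0\le j\le J=\lfloor\log_2n\rfloor$, intersect $\mathcal A_j$ with the partition of Lemma A.2 for $m=2^j$ and $\tau=1$. The result has $\exp(O(2^j))$ cells. Put $\omega_j=n/2^j$. If $g$ and $g'$ share a cell, then $\|g-g'\|_{Q,3}\lesssim r\omega_j^{1/2}$ by Lemma A.1.

Let $\lambda_j=r\omega_j^{3/4}$ and $\varphi_j(x)=\min\{x^2,\lambda_j|x|\}$. This function is $2\lambda_j$-Lipschitz and satisfies

$$x^2\le\varphi_j(x)+|x|^3/\lambda_j,\qquad\varphi_j(x+y)\le4x^2+2\lambda_j|y|.$$

Let $Z_j=\max_{g,g'\in\mathcal G}(Q-Q_n)\varphi_j(g-g')\ge0$. Symmetrization and contraction give $\mathbb EZ_j\lesssim\lambda_jr=r^2\omega_j^{3/4}$. For $g,g'$ in one cell, the two inequalities above yield

$$\|g-g'\|_{Q,2}^2\le Q_n\varphi_j(g-g')+Z_j+\frac{\|g-g'\|_{Q,3}^3}{\lambda_j}\lesssim D_j(g)^2+Z_j+r^2\omega_j^{3/4}.$$

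Let $\pi_jg$ be a representative of the cell of $g$ at level $j$, and write

$$g=\pi_0g+\sum_{j=1}^J(\pi_jg-\pi_{j-1}g)+(g-\pi_Jg).$$

The last term takes at most $|\mathcal G|\le\exp(O(2^{J+1}))$ values, so we can treat it as a term of level $J+1$. By (T2),

$$w_Q(\mathcal G)\lesssim B+\sqrt n\,r+\sum_{j\le J}2^{j/2}\big(\sqrt{Z_j}+r\omega_j^{3/8}\big).$$

The left side is not random. The expectation of the last sum is $\lesssim\sqrt n\,r\sum_{j\le J}\omega_j^{-1/8}\lesssim\sqrt n\,r$. ∎

*Proof of the theorem.* We bound $\Gamma_u$ for every realization of the data.

Let $Q'$ be the empirical measure of the $M$ pairs $(x_i,y'_j)$ with $i,j$ in the same block. Let $Q''$ be the law of $(x_i,y)$, where $i$ is uniform and $y$ is uniform among the distinct labels in the block of $i$. Put $Q=(Q'+Q'')/2$. Then

$$\|A_f\|_F/N=\sqrt{2/n}\,\|f\|_{Q',2}\le2\|f\|_{Q,2}/\sqrt n.\tag{6}$$

A block has at most $2\kappa$ distinct labels. So $\langle A_e,P\rangle/N\le2\kappa\,Q''e\le4\kappa\,Qe$ for every function $e\ge0$ and every $P\in\mathcal P$. For a constant $b\ge0$, it follows that

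$$|f|\le b+e\quad\Longrightarrow\quad\|A_f\|_{\mathcal P}/N\le2b+8\kappa\,Qe.\tag{7}$$

Let $I$ be the last index with $t_I<\kappa$. For $0\le i\le I$, apply Lemma A.2 with $m=nt_i$ and $\tau=t_{i+1}^{-2}$. Let $\pi_ig\in\mathcal H_\ell$ represent the cell of $g$. There are $\exp(O(nt_i^3))$ representatives. Put

$$b_i=c_3r_{nt_i},\qquad e_i=(|g-\pi_ig|-b_i)_+,\qquad\text{so that}\quad\|e_i\|_{Q,2}\le r_n/t_{i+1}^2 .$$

For $1\le i\le I$, shrink the $i$-th increment toward zero:

$$f_i=\operatorname{sign}(\pi_ig-\pi_{i-1}g)\,\big(|\pi_ig-\pi_{i-1}g|-b_i-b_{i-1}\big)_+ .$$

Then $|f_i|\le e_i+e_{i-1}$, so $\|f_i\|_{Q,2}\le2r_n/t_i^2$. As $g$ varies, $f_i$ takes $\exp(O(nt_i^3))$ values. By (T2), these form a set of width $\lesssim\sqrt n\,r_nt_i^{-1/2}$ in $L_2(Q)$. This is summable over $i$.

Define $\tilde g=\pi_0g+\sum_{i=1}^If_i$. Lemma A.3 applies to the functions $\pi_0g$. So the functions $\tilde g$ form a finite set of width $\lesssim\sqrt n\,r_n+B$ and radius $\lesssim B$ in $L_2(Q)$. Moreover,

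$$|g-\tilde g|\le2\sum_{i=0}^Ib_i+e_I,\qquad\kappa\,Qe_I\le\kappa r_n/t_{I+1}^2\le r_n .$$

Take $T=\{A_{\tilde g}:g\in\mathcal H_\ell\}$. By (6), (7) and (T2),

$$\Gamma_u\lesssim\sum_{i=0}^Ir_{nt_i}+B\sqrt{u/n}.$$

Since $\mathfrak R_N(\mathcal H_\ell)\le r_N\le r_n$, inequality (4) gives the main claim. The two bounds on the sum follow from $r_{nt_i}\le r_n$ and from $\sum_it_i^{-\beta}<\infty$. ∎

### A.3 Proof of Proposition 4.4

Let $\hat r$ be the sum of the empirical Rademacher complexities of $\mathcal H_\ell^{(0)}$ and $\mathcal H_\ell^{(1)}$ on $x_1,\dots,x_N$. Apply (T3) to the vectors $(g_h(x_i,y))_{i\le N,\,y\in\{0,1\}}$. Each equals $a_h+e_h$, where $\|e_h\|_1\lesssim N\hat r$ and the vectors $a_h$ have width $\lesssim N\hat r$. Clipping the coordinates of $a_h$ to $[0,B]$ preserves both bounds.

Send a vector $a$ to the matrix with entries $a_{i,y'_j}$. This linear map is $\sqrt{2k}$-Lipschitz, and the image of $e_h$ has seminorm $\|\cdot\|_{\mathcal P}$ at most $2\|e_h\|_1$. Take $T$ to be the image of an arbitrarily fine finite net of $\{a_h\}$. Then $\rho(T)\le B\sqrt M$, and

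$$\Gamma_u\lesssim\sqrt k\,\hat r+B\sqrt{u/n}.$$

By McDiarmid's inequality, $\hat r-\mathbb E\hat r\lesssim B\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta/2$. By contraction, $\mathfrak R_N(\mathcal H_\ell)\le\mathbb E\hat r$. Now apply (4) with $\delta/2$. ∎

### A.4 Proof of Theorem 5.1

Let $\mu$ be the largest multiplicity of a label within a block, and let $\nu$ be the largest multiplicity in the whole sample. Given $y_i$, the number of its copies among $j$ other examples is dominated by a $\mathrm{Bin}(j,v)$ variable. Such a variable exceeds $2jv+t$ with probability at most $e^{-t}$. Therefore

$$\mathbb P(\mu>1+4kv+t)\le Ne^{-t},\qquad\mathbb P(\nu>1+2Nv+t)\le Ne^{-t}.\tag{8}$$

Put $\Lambda=\log(eN/\delta)$ and $q=\mu/(2k)$. With probability at least $1-\delta/2$, we have $q\lesssim v+\Lambda/k\lesssim\Lambda n/m$. Since the loss is single-reward, $Q'(g\ne B)\le q$ for every $g\in\mathcal H_\ell$.

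For $0\le j\le J=\lfloor\log_2m\rfloor$, apply Lemma A.2 to $Q'$ with sample size $2^j$ and $\tau=1/(2k)$. This gives $\exp(O(2^j\Lambda^2))$ representatives $\pi_jg\in\mathcal H_\ell$. The increment $\pi_jg-\pi_{j-1}g$ vanishes outside a set of measure $2q$, and $\tau\le\sqrt q$. So Lemmas A.2 and A.1 give

$$\|\pi_jg-\pi_{j-1}g\|_{Q',2}\lesssim(\sqrt q+\tau)\,r_{2^{j-1}}\lesssim\sqrt{qm/2^j}\;r_m .$$

By (T2), the increments of each level have width $\lesssim\Lambda\sqrt{qm}\,r_m$, and the functions $\pi_0g-B$ have width $\lesssim\Lambda B\sqrt q$. Hence the functions $\pi_Jg-B$ have width $\lesssim\sqrt q\,(\Lambda^2\sqrt m\,r_m+\Lambda B)$ and radius at most $B\sqrt q$. Let $T$ consist of their matrices.

Constant functions have seminorm zero, and $\langle A_e,P\rangle/N\le2k\,Q'e$ for $e\ge0$. So the approximation error is

$$\|A_g-A_{\pi_Jg-B}\|_{\mathcal P}/N\le(2c_3+4k\tau)\,r_{2^J}\lesssim r_m .$$

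For $u\lesssim\Lambda$, the identity in (6) now gives

$$\Gamma_u\lesssim r_m+\sqrt{q/n}\,\big(\Lambda^2\sqrt m\,r_m+\Lambda B\big)\lesssim\Lambda^{5/2}\big(r_m+B/\sqrt m\big).$$

Apply (4) with $\delta/2$, using $m\le N$. ∎

### A.5 Proof of Theorem 5.2

Put $\Lambda=\log(eN)$. Replacing $v$ by $\max\{v,1/(k\log(ek))\}$ changes the claimed bound by at most a constant factor. So we may assume $kv\ge1/\Lambda$.

Take $T=\{A_{g_h-1}:h\in\mathcal H\}$, which is finite and has approximation error zero. Up to sign and a reordering of the columns, these matrices have entries $\mathbf 1\{h(x_i)=y_j\}$. Let $U$ be the largest number of off-diagonal ones in any of them. Apply (T5) separately to the diagonal and the off-diagonal entries, and use $\rho(T)\le\sqrt{N+U}$. This gives

$$N\Gamma_1\lesssim\sqrt{dN}+\sqrt{dU\log(eM/U)}.\tag{9}$$

We claim that $\mathbb EU\lesssim Mv$. Given $\mathcal F$, each off-diagonal pair $(i,j)$ of a block has $s_i=1$ and $s_j=-1$ with probability at least $1/4$. Therefore $\mathbb EU\le4\,\mathbb EV$, where

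$$V=\max_h\sum_{i:\,s_i=1}n_i(h(x_i))$$

and $n_i(y)$ is the number of copies of $y$ in the other bag of the block of $i$.

Condition on $s$ and on the labels $y_j$ with $s_j=-1$, and write $\mathbb E'$ for the conditional expectation. Let $\mu'\le\mu$ and $\nu'\le\nu$ be the largest multiplicities among these labels, within a bag and overall. The instances $x_i$ with $s_i=1$ are still i.i.d. For fixed $h$, the sum defining $V$ has conditional mean

$$k\sum_y\mathbb P(h(x)=y)\,\big|\{j:s_j=-1,\ y_j=y\}\big|\le k\nu'.$$

By Sauer's lemma, the vectors $(n_i(h(x_i)))_i$ take $\exp(O(d\Lambda))$ values. Each has squared norm at most $\mu'V$. Symmetrization and Massart's finite class bound give

$$\mathbb E'V\le k\nu'+c\sqrt{d\Lambda\mu'\,\mathbb E'V},\qquad\text{hence}\qquad\mathbb E'V\lesssim k\nu'+d\Lambda\mu'.$$

By (8), $\mathbb E\nu\lesssim Nv+\Lambda$ and $\mathbb E\mu\lesssim kv+\Lambda$. Using $1\le kv\Lambda$ and the assumption $N\ge(k+d)\Lambda^3$, we get

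$$\mathbb EU\lesssim Nkv+k\Lambda+d\Lambda(kv+\Lambda)\lesssim kv\,(N+k\Lambda^2+d\Lambda^3)\lesssim Mv.$$

The function $U\mapsto\sqrt{U\log(eM/U)}$ is concave and increasing on $[0,M]$, and $M/N^2=2/n$. So (9) and Jensen's inequality yield

$$\mathbb E\,\Gamma_1\lesssim\sqrt{d/N}+\sqrt{dv\log(e/v)/n}.$$

Theorem 3.4 and the VC bound $\mathbb E\sup_h|\widehat{\mathcal L}(h)-\mathcal L(h)|\lesssim\sqrt{d/N}$ complete the proof. ∎

### A.6 Proof of Theorem 5.3

Let $\mathcal Y=\mathbb Z_C$, and give $\mathcal X=\{1,\dots,d\}\times\mathbb Z_C$ the uniform distribution. For $\vartheta\in\mathbb Z_C^d$, put $h_\vartheta(a,z)=z+\vartheta_a$. For fixed $a$, different values of $\vartheta_a$ give disjoint graphs. So a shattered set has at most one point for each $a$, and the graph dimension is exactly $d$.

**Reduction to mutual information.** Draw $\vartheta$ uniformly from $\Theta^d$, where $\Theta\subset\mathbb Z_C$ and $|\Theta|\ge2$. Let $\mathcal S$ denote the data. Estimate $\vartheta_a$ by $\hat h(a,z)-z$ for an independent uniform $z$, replacing values outside $\Theta$ by a fixed element of $\Theta$. The average error probability of these estimates is at most $\mathbb P(\hat h(x)\ne h_\vartheta(x))$.

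Suppose this probability is at most $1/4$. The coordinates of $\vartheta$ are independent, so Fano's inequality and concavity give

$$I(\vartheta;\mathcal S)\ge d\Big(\log|\Theta|-H(1/4)-\tfrac14\log(|\Theta|-1)\Big)\ge\frac d6\log|\Theta|,$$

where $H$ is the binary entropy in nats. Consequently,

$$I(\vartheta;\mathcal S)<\frac d6\log|\Theta|\quad\Longrightarrow\quad\mathbb P(\hat h(x)\ne h_\vartheta(x))>\frac14.\tag{10}$$

**The term $\log C/C$.** Take $\Theta=\mathbb Z_C$. With probability $\varepsilon\le1/2$ let $y=h_\vartheta(x)$, and otherwise let $y$ be uniform. The classes are equally likely, and the excess risk of $h$ is $\varepsilon\,\mathbb P(h(x)\ne h_\vartheta(x))$. Relative to independent uniform $(x,y)$, one example has density

$$\phi(x,y)=1-\varepsilon+\varepsilon C\,\mathbf 1\{y=h_\vartheta(x)\}.$$

Present the labels of a bag in uniformly random order. The bag then has density $\Phi=\mathbb E_\pi\prod_{i\le k}\phi(x_i,y_{\pi(i)})$, where $\pi$ is a uniform permutation. Under the reference measure,

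$$\mathbb E\,\Phi^2=\mathbb E_\pi\mathbb E\prod_{i\le k}K(y_i,y_{\pi(i)}),\qquad K(y,y')=\mathbb E_x\phi(x,y)\phi(x,y')=1-\varepsilon^2+\varepsilon^2C\,\mathbf 1\{y=y'\}.$$

The kernel $K$ has eigenvalue $1$ once and eigenvalue $\varepsilon^2$ with multiplicity $C-1$. A cycle of $\pi$ of length $l$ therefore contributes the factor $1+(C-1)\varepsilon^{2l}$. By the cycle index formula, $\mathbb E\,\Phi^2$ is the coefficient of $t^k$ in

$$\exp\Big(\sum_{l\ge1}\frac{t^l}l\big(1+(C-1)\varepsilon^{2l}\big)\Big)=\frac1{(1-t)(1-\varepsilon^2t)^{C-1}}.$$

This coefficient is at most $(1-\varepsilon^2)^{1-C}$. So the Kullback–Leibler divergence of a bag from the reference measure is at most $\log\mathbb E\,\Phi^2\le\frac43C\varepsilon^2$, and $I(\vartheta;\mathcal S)\le\frac43nC\varepsilon^2$. Choose $\varepsilon^2=\min\{1/4,\ d\log C/(10Cn)\}$. By (10), the excess risk averaged over $\vartheta$ is at least $\varepsilon/4$.

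**The term $1/k$.** Take $\Theta=\{0,1\}$. Given $x=(a,z)$, let $y=z+\vartheta_a$ with probability $(1+\varepsilon)/2$, and $y=z+1-\vartheta_a$ otherwise. The classes are again equally likely, and the excess risk of $h$ is at least $\varepsilon\,\mathbb P(h(x)\ne h_\vartheta(x))$.

A labeled example has divergence at most $\varepsilon^2$ from its law at $\varepsilon=0$. So $I(\vartheta;\mathcal S)\le N\varepsilon^2$, even if all labels are revealed. Choose $\varepsilon^2=\min\{1,d/(10N)\}$. By (10), the averaged excess risk is again at least $\varepsilon/4$.

The larger of the two lower bounds gives the theorem. ∎
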